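\documentclass[12pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=2.5cm,bottom=2.5cm,right=2cm,left=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\YY}{\mathbb{Y}}

\title{A Short Proof of Nominal Convergence and Stability of the Extended Infinite Horizon Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\footnotesize
The extended infinite horizon Model Predictive Control (MPC) of Odloak stays feasible by relaxing its terminal constraint with a penalized slack vector. Alvarez, de Bernardini and Gallesco proved that its optimal cost tends to zero, for any gain matrix and any input horizon, when the weight of the slack is suitably chosen. We give a short, self-contained proof of this theorem, which works for every positive definite weight. The setting is theirs: the model is exact, open-loop stable and initially at rest, the constraint sets are rectangles, and the target corresponds to an admissible input. We also require the origin to be interior to the set of allowed input moves; their proof uses this implicitly, and the theorem can fail without it. Comparison with a single small move shows that the limit $L$ of the optimal costs satisfies $L\leq(1-\alpha)^2L+C\alpha^2$ for all small $\alpha>0$, so that $L=0$. The same inequality gives convergence of the MPC with zone control under the corresponding assumptions. The stability theorems for both controllers are included.
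\end{abstract}

\section{Introduction}

A model predictive controller plans a sequence of input moves by minimizing a predicted cost, applies the first move, and plans again. Two basic questions about the resulting closed loop are whether it approaches its target (convergence) and whether it stays near a target that is initially near (stability). We study them in the nominal case, where the plant and the model coincide.

Rawlings and Muske (1993) obtained a stabilizing constrained regulator by predicting over an infinite horizon. Rodrigues and Odloak (2003) and Odloak (2004) adapted this approach to set-point tracking, with a model driven by input increments and a slack vector that keeps the optimization feasible. Gonz\'alez and Odloak (2009) replaced the set-point by an output zone and an input target. For the last two controllers it is easy to see that the optimal cost never increases. The difficulty is to exclude a positive limit, since the slack might never disappear.

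Alvarez, de Bernardini and Gallesco (2024) settled this for an arbitrary gain matrix $D_0$ and an arbitrary input horizon $m$. To prove their main result, Theorem 2.3, they split the input space along $\ker D_0$, build a special slack weight from an $LQ$-factorization, and bound the angle between the directions of two projections. For a large multiple of that weight, one argument by contradiction then shows that the slack tends to zero, and another that the cost does. Zone control is treated by a separate expansion of the cost, again with a large weight. We know of no other proof in this generality.

A parallel line of work is MPC for tracking (Limon et al., 2008; Ferramosca et al., 2010, for zones; see the survey by Krupa et al., 2024). There, an artificial reference plays the role of the set-point plus the slack. The central idea is that moving this reference a fraction $\alpha$ of the way to the target gains order $\alpha$ and costs order $\alpha^2$, so that no large weight is needed. The idea is typically implemented through an auxiliary lemma that controls the distance to the target by the distance to the artificial reference (K\"ohler et al., 2023; Limon et al., 2024), or through a case distinction on the size of the latter distance (K\"ohler et al., 2020; Berberich et al., 2022). The hypotheses also differ from ours. For instance, Theorem 1 of Limon et al.\ (2024) requires controllability, a horizon no shorter than the controllability index, and equilibria strictly inside the constraints.

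Our purpose is to give a simpler proof of the theorems of Alvarez et al.\ (2024). We keep their setting of an open-loop stable model started at rest, rectangular constraints and an admissible target, and we make explicit their implicit hypothesis that small moves are allowed in every direction. We use the first-order versus second-order idea just described, and two strategies that are not new: the classical shifted strategy, and the single move from the proof of their Proposition 2.8. The simplification lies in how the comparison is made. We fix $\alpha$ and let time tend to infinity first. Both sides of the comparison are then expressed through the limit $L$ of the optimal costs, and we obtain
\[
L\leq(1-\alpha)^2L+C\alpha^2 .
\]
This gives $L=0$ directly. We need no decomposition of the input space, no special weight, no lemma comparing distances, and no information on the optimal moves after the first one. Convergence follows for every positive definite slack weight, for both controllers.

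Section \ref{Sec2} treats the controller with a fixed set-point and Section \ref{Sec3} the controller with zone control. The Appendix contains a short lemma that is needed only in Section \ref{Sec2}, and only if the input set is unbounded.

\section{Extended Infinite Horizon MPC}\label{Sec2}

\subsection{Formulation and results}

The input $u\in\R^{n_u}$ and the output $y\in\R^{n_y}$ are related by the model
\begin{equation}\label{model}
\begin{aligned}
x_s(k+1)&=x_s(k)+D_0\big(u(k+1)-u(k)\big),\\
x_d(k+1)&=Fx_d(k)+D_d\big(u(k+1)-u(k)\big),\\
y(k)&=x_s(k)+\Psi x_d(k),
\end{aligned}
\end{equation}
with static state $x_s\in\R^{n_y}$ and dynamic state $x_d\in\C^{n_d}$. The matrices $D_0$ and $\Psi$ are real, while $F$ and $D_d$ may be complex, it being understood that real inputs produce real outputs. The system starts at rest: $u(0)$, $x_s(0)$ and $x_d(0)$ are zero. Hence $x_s=D_0u$ along every trajectory. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|v\|_M^2=v^TMv$.

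\begin{assump}\label{AStable}
All eigenvalues of $F$ lie in the open unit disc.
\end{assump}

In particular, $\|F^j\|$ decays geometrically.

Fix an input horizon $m\geq1$, a set-point $r\in\R^{n_y}$, and rectangles $\UU,\Delta\UU\subset\R^{n_u}$ containing the origin. A rectangle is a product of closed intervals, bounded or not. A \emph{strategy} at time $k\geq1$ consists of a slack $\delta_k\in\R^{n_y}$ and moves $\Delta u(j|k)$, $j\geq0$, that vanish for $j\geq m$. It plans the input
\[
u(j|k)=u(k-1)+\sum_{i=0}^{j}\Delta u(i|k)
\]
for time $k+j$. Running (\ref{model}) with these inputs from the state at time $k-1$ gives the predictions $x_s(j|k)$, $x_d(j|k)$, $y(j|k)$ and $e(j|k):=y(j|k)-r$. The strategy is \emph{feasible} if
\begin{equation}\label{constraints}
u(j|k)\in\UU\quad\text{and}\quad\Delta u(j|k)\in\Delta\UU\qquad\text{for }0\leq j<m,
\end{equation}
and if it satisfies the terminal constraint $x_s(m-1|k)-\delta_k-r=0$, that is,
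\begin{equation}\label{terminal}
\delta_k=D_0u(m-1|k)-r.
\end{equation}
Given positive definite matrices $Q$, $R$ and $S$, its cost is
\begin{equation}\label{cost}
V_k=\sum_{j=0}^{\infty}\Big(\|e(j|k)-\delta_k\|_Q^2+\|\Delta u(j|k)\|_R^2\Big)+\|\delta_k\|_S^2 .
\end{equation}
The series converges, because $e(j|k)-\delta_k=\Psi F^{j-m+1}x_d(m-1|k)$ for $j\geq m-1$. Its tail is often rewritten as a terminal cost, but we will not need that form.

The controller minimizes $V_k$ over the feasible strategies. Making no move is always feasible, and once the slack is eliminated the cost is a quadratic function of the moves with positive definite Hessian. So there is a unique minimizer, which we mark with a star. Its first move is applied, and the closed loop is $u(k)=u^*(0|k)$, $x_d(k)=x_d^*(0|k)$, $y(k)=y^*(0|k)$.

Convergence requires two more assumptions.

\begin{assump}\label{ATarget}
There is $u_r\in\UU$ with $D_0u_r=r$.
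\end{assump}

\begin{assump}\label{AInterior}
The origin is an interior point of $\Delta\UU$.
\end{assump}

Alvarez et al.\ (2024) state only that $0\in\Delta\UU$, but they use Assumption \ref{AInterior} to make small moves feasible in the proofs of their Proposition 2.8 and Theorem 3.3. It cannot be omitted. If $n_u=n_y=1$, $D_0=1$, $\UU=[-1,1]$, $\Delta\UU=[0,1]$ and $r=-1$, then all planned inputs are non-negative, so $\delta_k^*\geq1$ and $V_k^*\geq S$ for all $k$, whatever $S>0$ is.

In both theorems below, $D_0$ and $m$ are arbitrary.

\begin{thm}[Convergence]\label{ThmConv}
Under Assumptions \ref{AStable}, \ref{ATarget} and \ref{AInterior}, for every positive definite $S$,
\[
\lim_{k\to\infty}V_k^*=0.
\]
\end{thm}

\begin{thm}[Stability]\label{ThmStab}
Under Assumption \ref{AStable}, there is $K>0$, depending only on $Q$ and $S$, such that $\|e^*(0|k)\|\leq K\|r\|$ for all $k\geq1$. In particular, the error never exceeds a given $\eta>0$ when $\|r\|\leq\eta/K$.
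\end{thm}

\subsection{Proofs of Theorems \ref{ThmConv} and \ref{ThmStab}}

We need one lemma. The monotonicity goes back to Odloak (2004), and the two limits also appear in Alvarez et al.\ (2024). Let $e_s(k):=D_0u(k)-r$.

\begin{lem}\label{LemShift}
Under Assumption \ref{AStable}, $V_{k+1}^*\leq V_k^*$ for all $k\geq1$. Moreover, $x_d(k)\to0$ and $e_s(k)-\delta_k^*\to0$ as $k\to\infty$.
\end{lem}

\begin{proof}
At time $k+1$, keep the slack $\delta_k^*$ and use the remaining moves $\Delta u^*(j+1|k)$, $j\geq0$. This is feasible because $\Delta u^*(m|k)=0$. The predictions are those of time $k$ shifted by one step, so the cost is $V_k^*$ without the term $j=0$ of (\ref{cost}). Thus
\[
0\leq V_{k+1}^*\leq V_k^*-\|e^*(0|k)-\delta_k^*\|_Q^2-\|\Delta u^*(0|k)\|_R^2 .
\]
Hence $(V_k^*)$ converges and both subtracted terms tend to zero. Since $\sum_j\|F^j\|<\infty$, dominated convergence gives
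\begin{equation}\label{xd}
x_d(k)=\sum_{j=0}^{k-1}F^jD_d\,\Delta u^*(0|k-j)\longrightarrow0 .
\end{equation}
Finally, $e_s(k)-\delta_k^*=\big(e^*(0|k)-\delta_k^*\big)-\Psi x_d(k)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmConv}]
Let $L=\lim_k V_k^*$. Since $\|\delta_k^*\|_S^2\leq V_k^*$, Lemma \ref{LemShift} gives
\begin{equation}\label{limsup}
\limsup_{k\to\infty}\|e_s(k)\|_S^2\leq L .
\end{equation}
Choose a bounded sequence $(w_k)$ with $u(k)+w_k\in\UU$ and $D_0w_k=-e_s(k)$. If $\UU$ is bounded, simply take $w_k=u_r-u(k)$. Otherwise use Lemma \ref{LemBox}, which applies by (\ref{limsup}).

Fix $\alpha\in(0,1)$ so small that $\alpha w_k\in\Delta\UU$ for all $k$, as Assumption \ref{AInterior} allows. At time $k+1$, make the move $\alpha w_k$ and no further move. The planned input $u(k)+\alpha w_k$ lies in $\UU$ by convexity, so this strategy is feasible, with slack $(1-\alpha)e_s(k)$ given by (\ref{terminal}). The predicted static error equals this slack at every step, so only the dynamic state contributes to the $Q$-terms of the cost. By optimality,
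\begin{align}
V_{k+1}^*&\leq(1-\alpha)^2\|e_s(k)\|_S^2+\alpha^2\|w_k\|_R^2+\sum_{j=0}^{\infty}\big\|\Psi F^j\big(Fx_d(k)+\alpha D_dw_k\big)\big\|_Q^2\nonumber\\
&\leq(1-\alpha)^2\|e_s(k)\|_S^2+C\big(\alpha^2+\|x_d(k)\|^2\big),\label{onemove}
\end{align}
where $C$ depends on neither $k$ nor $\alpha$, because $(w_k)$ is bounded and $\sum_j\|F^j\|^2<\infty$. Letting $k\to\infty$ and using (\ref{xd}) and (\ref{limsup}), we get
\begin{equation}\label{key}
L\leq(1-\alpha)^2L+C\alpha^2 .
\end{equation}
As $(1-\alpha)^2\leq1-\alpha$, this yields $L\leq C\alpha$. Since $\alpha$ can be arbitrarily small, $L=0$.
\end{proof}

The stability argument is that of Alvarez et al.\ (2024), which is already short.

\begin{proof}[Proof of Theorem \ref{ThmStab}]
Making no move at time $1$, with slack $-r$, costs $\|r\|_S^2$. So $V_k^*\leq\|r\|_S^2$ for all $k$, by Lemma \ref{LemShift}. If $\lambda>0$ is the least of the eigenvalues of $Q$ and $S$, then
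\[
\|e^*(0|k)\|\leq\|e^*(0|k)-\delta_k^*\|+\|\delta_k^*\|\leq2\sqrt{V_k^*/\lambda}\leq2\sqrt{\|S\|/\lambda}\;\|r\| .\qedhere
\]
\end{proof}

The last display also shows that $y(k)\to r$ under the assumptions of Theorem \ref{ThmConv}.

\section{Extended Infinite Horizon MPC with zone control}\label{Sec3}

\subsection{Formulation and results}

We keep the model, the initial state and the input constraints of Section \ref{Sec2}. The controller of Gonz\'alez and Odloak (2009) is given an input target $u_{des}\in\R^{n_u}$ and an output zone, which is a rectangle $\YY\subset\R^{n_y}$ containing the origin. A strategy at time $k$ now consists of the moves, a set-point $y_{sp,k}$ and two slacks. It is feasible if (\ref{constraints}) holds, $y_{sp,k}\in\YY$, and
\begin{equation}\label{terminalzone}
\delta_{y,k}=D_0u(m-1|k)-y_{sp,k},\qquad\delta_{u,k}=u(m-1|k)-u_{des}.
\end{equation}
Given positive definite matrices $Q_y$, $Q_u$, $R$, $S_y$ and $S_u$, its cost is
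\begin{multline}\label{costzone}
V_k=\sum_{j=0}^{\infty}\Big(\|y(j|k)-y_{sp,k}-\delta_{y,k}\|_{Q_y}^2+\|u(j|k)-u_{des}-\delta_{u,k}\|_{Q_u}^2+\|\Delta u(j|k)\|_R^2\Big)\\
+\|\delta_{y,k}\|_{S_y}^2+\|\delta_{u,k}\|_{S_u}^2 .
\end{multline}
After the slacks are eliminated, this is a quadratic function of the moves and the set-point with positive definite Hessian. Again a star marks the unique feasible minimizer, and its first move is applied.

\begin{assump}\label{AZone}
The target is admissible: $u_{des}\in\UU$ and $D_0u_{des}\in\YY$.
\end{assump}

The next two statements contain Theorems 3.3 and 3.4 of Alvarez et al.\ (2024), where convergence is obtained for large $S_u$.

\begin{thm}[Convergence]\label{ThmConvZone}
Under Assumptions \ref{AStable}, \ref{AInterior} and \ref{AZone}, for all positive definite $S_y$ and $S_u$,
\[
\lim_{k\to\infty}V_k^*=0.
\]
\end{thm}

\begin{thm}[Stability]\label{ThmStabZone}
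Under Assumption \ref{AStable}, there is $K>0$, depending only on $Q_y$, $Q_u$, $S_y$ and $S_u$, such that
\[
\|y^*(0|k)-y_{sp,k}^*\|+\|u^*(0|k)-u_{des}\|\leq K\|u_{des}\|\qquad\text{for all }k\geq1.
\]
\end{thm}

\subsection{Proofs of Theorems \ref{ThmConvZone} and \ref{ThmStabZone}}

The role of $e_s(k)$ is now played by the pair
\[
e_y(k):=D_0u(k)-y_{sp,k}^*,\qquad e_u(k):=u(k)-u_{des}.
\]
The monotonicity in the following lemma is due to Gonz\'alez and Odloak (2009).

\begin{lem}\label{LemShiftZone}
Under Assumption \ref{AStable}, $V_{k+1}^*\leq V_k^*$ for all $k\geq1$. Moreover, $x_d(k)$, $e_y(k)-\delta_{y,k}^*$ and $e_u(k)-\delta_{u,k}^*$ tend to zero as $k\to\infty$.
\end{lem}

\begin{proof}
Shift the optimal moves as in Lemma \ref{LemShift}, keeping the set-point and both slacks. This is feasible and removes the term $j=0$ from (\ref{costzone}), so
\[
0\leq V_{k+1}^*\leq V_k^*-\|e_y(k)-\delta_{y,k}^*+\Psi x_d(k)\|_{Q_y}^2-\|e_u(k)-\delta_{u,k}^*\|_{Q_u}^2-\|\Delta u^*(0|k)\|_R^2 .
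\]
The three subtracted terms therefore tend to zero. The third gives $x_d(k)\to0$ as in (\ref{xd}), and the first two then give the other limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmConvZone}]
Let $L=\lim_kV_k^*$ and $E_k=\|e_y(k)\|_{S_y}^2+\|e_u(k)\|_{S_u}^2$. The two slack penalties add up to at most $V_k^*$, so Lemma \ref{LemShiftZone} gives $\limsup_kE_k\leq L$. In particular, the sequence $w_k:=u_{des}-u(k)=-e_u(k)$ is bounded.

Fix $\alpha\in(0,1)$ so small that $\alpha w_k\in\Delta\UU$ for all $k$. At time $k+1$, make the single move $\alpha w_k$ and, like Alvarez et al.\ (2024), take the set-point $(1-\alpha)y_{sp,k}^*+\alpha D_0u_{des}$. By Assumption \ref{AZone} and convexity this strategy is feasible, with slacks $(1-\alpha)e_y(k)$ and $(1-\alpha)e_u(k)$ given by (\ref{terminalzone}). The $Q_u$-terms of its cost vanish. The rest of the series is the same as in (\ref{onemove}), with $Q_y$ in place of $Q$. Hence
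\[
V_{k+1}^*\leq(1-\alpha)^2E_k+C\big(\alpha^2+\|x_d(k)\|^2\big),
\]
with $C$ independent of $k$ and $\alpha$. Letting $k\to\infty$ gives (\ref{key}) for all small $\alpha>0$, and so $L=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmStabZone}]
At time $1$, make no move and take the set-point $0\in\YY$. The slacks are $0$ and $-u_{des}$, and the cost is $\|u_{des}\|_{S_u}^2$. By Lemma \ref{LemShiftZone}, this bounds every $V_k^*$. Let $\lambda>0$ be the least of the eigenvalues of $Q_y$, $Q_u$, $S_y$ and $S_u$. Adding and subtracting the slacks, as in the proof of Theorem \ref{ThmStab}, we obtain
\[
\|y^*(0|k)-y_{sp,k}^*\|+\|u^*(0|k)-u_{des}\|\leq4\sqrt{V_k^*/\lambda}\leq4\sqrt{\|S_u\|/\lambda}\;\|u_{des}\| .\qedhere
\]
\end{proof}

\section{Appendix}

The following lemma supplies the sequence $(w_k)$ in the proof of Theorem \ref{ThmConv} when $\UU$ is unbounded. It is a weak form of the error bound of Hoffman (1952), and in that case it takes the place of the angle bound of Alvarez et al.\ (2024). We prove it directly.

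\begin{lem}\label{LemBox}
Under Assumption \ref{ATarget}, let $(u_k)$ be a sequence in the rectangle $\UU$ such that $(D_0u_k)$ is bounded. Then there is a bounded sequence $(w_k)$ with $u_k+w_k\in\UU$ and $D_0w_k=r-D_0u_k$.
\end{lem}

\begin{proof}
The vectors satisfying these two conditions form a closed set containing $u_r-u_k$. Let $w_k$ be a shortest one. If $(w_k)$ is unbounded, pass to a subsequence along which $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to v$. Then $v\neq0$, and $D_0v=0$ because $(D_0w_k)$ is bounded. Whenever $v_i\neq0$, the $i$-th coordinate of $w_k$ tends to infinity with the sign of $v_i$. So, for large $k$, each coordinate of $w_k-v$ lies between $0$ and the corresponding coordinate of $w_k$. The rectangle $\UU$ contains $u_k$ and $u_k+w_k$, hence also $u_k+w_k-v$. Thus $w_k-v$ satisfies both conditions and is strictly shorter than $w_k$, a contradiction.
\end{proof}

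\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Alvarez, L.A., de Bernardini, D.F., Gallesco, C. (2024). Convergence and stability analysis of the extended infinite horizon model predictive control. arXiv:2411.14370.

Berberich, J., K\"ohler, J., M\"uller, M.A., Allg\"ower, F. (2022). Linear tracking MPC for nonlinear systems, Part I: The model-based case. \emph{IEEE Trans. Automat. Control} 67. arXiv:2105.08560.

Ferramosca, A., Limon, D., Gonz\'alez, A.H., Odloak, D., Camacho, E.F. (2010). MPC for tracking zone regions. \emph{J. Process Control} 20, 506--516.

Gonz\'alez, A.H., Odloak, D. (2009). A stable MPC with zone control. \emph{J. Process Control} 19, 110--122.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.

K\"ohler, J., M\"uller, M.A., Allg\"ower, F. (2020). A nonlinear tracking model predictive control scheme for dynamic target signals. \emph{Automatica} 118. arXiv:1911.03304.

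K\"ohler, M., Kr\"ugel, L., Gr\"une, L., M\"uller, M.A., Allg\"ower, F. (2023). Transient performance of MPC for tracking. arXiv:2303.10006.

Krupa, P., K\"ohler, J., Ferramosca, A., Alvarado, I., Zeilinger, M.N., Alamo, T., Limon, D. (2024). Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157.

Limon, D., Alvarado, I., Alamo, T., Camacho, E.F. (2008). MPC for tracking piecewise constant references for constrained linear systems. \emph{Automatica} 44, 2382--2387.

Limon, D., Ferramosca, A., Alvarado, I., Alamo, T. (2024). Model predictive control for setpoint tracking. arXiv:2403.02973.

Odloak, D. (2004). Extended robust model predictive control. \emph{AIChE J.} 50, 1824--1836.

Rawlings, J.B., Muske, K.R. (1993). The stability of constrained receding horizon control. \emph{IEEE Trans. Automat. Control} 38, 1512--1516.

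Rodrigues, M.A., Odloak, D. (2003). MPC for stable linear systems with model uncertainty. \emph{Automatica} 39, 569--583.

\endgroup

\end{document}
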